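# On the Absorption Sets with Few Unsatisfied Checks in Reed–Solomon-Based LDPC Codes of Characteristic Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure theorem is proved for the absorption sets of binary LDPC codes built from Reed–Solomon codes over GF($2^m$). Let $\gamma$ be the variable node degree and let $h(h+1)\le\gamma$. Every absorption set with fewer than $(h+1)(\gamma-h)$ unsatisfied checks, whatever its size, becomes a codeword of the unshortened code after $s$ variable nodes are added and $r$ block rows are dropped, where $r+s\le h$. The range of about $\gamma^{3/2}$ unsatisfied checks is asymptotically optimal. For $\gamma=6$, $m\ge5$ and block rows that satisfy a nondegeneracy condition, the theorem gives the form of all absorption sets with at most eleven unsatisfied checks, and a formula for the number of $(8,8)$ sets. The IEEE 802.3an code satisfies the condition. It is shown to contain no $(10,8)$ absorption set, and its next dominant sets after the $(8,8)$ sets are identified as $(11,6)$ sets.

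## I. Summary

At high signal-to-noise ratios, iterative decoders for LDPC codes fail mostly on error patterns that violate few parity checks. Richardson studied these patterns as trapping sets [1], and the authors of [2] singled out the absorption sets among them. A standard test case is the $(2048,1723)$ code of IEEE 802.3an, which belongs to the Reed–Solomon-based (RS-LDPC) family of [3]. Schlegel and Zhang [4] classified its smallest absorption sets by case analysis and computer search. They found that the $(8,8)$ sets, with eight variable nodes and eight unsatisfied checks, are dominant, that there are 14,272 of them, and that all share one topology. The extended table in [5] reaches size ten, leaves the existence of $(10,8)$ sets open, and narrows the minimum distance to 12 or 14. Algebraic treatments are available, for small variable node degrees, for array codes [6], transversal design codes [7], and the distances of unshortened RS-LDPC codes [8].

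In this paper we classify the possible *syndromes* of small weight, so that the size of the set plays no role. Theorem 3 does this for every RS-LDPC code in characteristic two and up to about $\gamma^{3/2}$ unsatisfied checks. For nondegenerate codes with $\gamma=6$ and $m\ge5$, Theorems 6 and 7 describe all absorption sets with at most eleven unsatisfied checks. They show that the $(8,8)$ sets are three-dimensional binary affine subspaces, and count them. Checks may be connected to a set any number of times.

The closest precedent for Theorem 3 is a result of Szőnyi and Weiner [9]: a point set of PG($2,q$), $q$ even, with fewer than $(\lfloor\sqrt q\rfloor+1)(q+1-\lfloor\sqrt q\rfloor)$ odd secants is close to a set with none. Their hypothesis involves all lines of the plane. An RS-LDPC code sees only $\gamma$ parallel classes, and $\gamma$ may be far smaller than $q$. Csajbók, Sziklai and Weiner [10] used power sums and Hankel matrices to place the exceptional lines of several parallel classes on an algebraic envelope. Our main step shows that in characteristic two, and in our range, the envelope has the least possible degree and splits into linear factors.

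As an application we treat the IEEE 802.3an code. We exclude $(10,8)$ sets, construct an $(11,6)$ set, and rule out entire families of parameters at all sizes. We do not recompute the number 14,272, and we do not decide between minimum distance 12 and 14.

## II. Background

**Definition 1.** A check node is *unsatisfied* by a set $S$ of variable nodes if it has an odd number of neighbors in $S$. A nonempty set of size $a$ with $b$ unsatisfied checks is an $(a,b)$ *absorption set* if fewer than half of the checks of each of its nodes are unsatisfied. Following [4], it is *dominant* if there is no $(a',b')$ absorption set with $a'<a$ and $b'/a'\le b/a$, and none with $a'=a$ and $b'<b$.

**Definition 2.** Let $F=\mathrm{GF}(q)$ with $q=2^m$, and let $T,X\subseteq F$ with $|T|=\gamma$. The matrix $\mathbf H(T,X)$ has variable nodes $(x,y)\in X\times F$ and check nodes $(t,c)\in T\times F$, connected when
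$$y+tx=c .$$
We call $t$ the *slope* and $c$ the *intercept* of the check. A *block row* consists of the checks with one slope, and a *block column* of the variable nodes with one value of $x$. The unshortened code, defined by $\mathbf H(T,F)$, is the *parent code*.

The codes of [3] have this form. Their checks are the words $c\mathbf g+t\mathbf g'$, $t\in T$, of a two-dimensional RS code, where $\mathbf g$ has full weight. Symbol $z$ in position $i$ is the node $(g_i'/g_i,\ z/g_i)$.

For $S\subseteq F^2$, let $O_t(S)$ be the set of intercepts of its unsatisfied checks of slope $t$. Put $n_t=|O_t(S)|$ and $b=\sum_{t\in T}n_t$. These quantities do not depend on $X$, and $n_t\equiv|S|\pmod 2$. The set *satisfies row $t$* if $n_t=0$. With $0^0=1$, the polynomials
$$p_k(\tau)=\sum_{(x,y)\in S}(y+\tau x)^k$$
have degree at most $k$ and obey
$$p_k(t)=\sum_{c\in O_t(S)}c^k\qquad(t\in T).\tag{1}$$
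A *$d$-flat* is a coset of a $d$-dimensional GF(2)-subspace, and $\triangle$ denotes symmetric difference.

## III. RS-LDPC Codes of Arbitrary Degree

We first need the counterpart, for $\gamma$ slopes, of the inequality on which [9] rests.

**Lemma 1.** *If some block row has exactly $s$ unsatisfied checks, then*
$$\sum_{t\in T}\max(s-n_t,0)\le s(s-1).$$
*In particular, $b\ge s(\gamma-s+1)$.*

*Proof:* Let $s\ge1$. The determinant of the matrix $(p_{i+j}(\tau))_{0\le i,j<s}$ has degree at most $s(s-1)$. By (1), at $\tau=t$ this matrix equals $\mathbf W\mathbf W^{\mathrm T}$, where $\mathbf W$ is the $s\times n_t$ Vandermonde matrix of $O_t(S)$. It is invertible when $n_t=s$, so the determinant is a nonzero polynomial. When $n_t<s$ its rank is at most $n_t$, so $t$ is a root of multiplicity at least $s-n_t$. ∎

The next lemma is the main step.

**Lemma 2.** *Let $U\subseteq T$ and $s=\max_{t\in U}n_t\ge1$. Suppose that $|U|>s(s+1)$, or that $|U|=s(s+1)$ and $n_t<s$ for some $t\in U$. Then there is a set $P\subseteq F^2$ of $s$ nodes with $O_t(P)=O_t(S)$ for all $t\in U$.*

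*Proof:* See Appendix A. ∎

**Theorem 3.** *Let $h\ge1$ be an integer with $h(h+1)\le\gamma$, and let $S\subseteq F^2$ have*
$$b<(h+1)(\gamma-h).$$
*Put $R=\{t\in T:n_t>h\}$ and $s=\max_{t\in T\setminus R}n_t$. Then:*

*(i) $n_t>\gamma-h$ for all $t\in R$, and $|R|+s\le h$.*

*(ii) There is a set $P\subseteq F^2$ of $s$ nodes such that $S\triangle P$ satisfies every row outside $R$.*

*(iii) If $S$ is an absorption set, then $P\cap S=\emptyset$.*

*Proof:* Note that $\gamma\ge2h$. For $h+1\le n\le\gamma-h$ we have $n(\gamma-n+1)\ge(h+1)(\gamma-h)$, so by Lemma 1 no $n_t$ lies in this interval. With $r=|R|$ it follows that $r(\gamma-h+1)\le b$, and hence $r\le h$.

Lemma 1 also gives
$$b\ge r(\gamma-h+1)+\psi(s),\qquad \psi(s)=s(\gamma-r+1-s).$$
Suppose that $s\ge s_0=h+1-r$. Then $\psi(s)-\psi(s_0)=(s-s_0)(\gamma-h-s)\ge0$ and $\psi(s_0)=s_0(\gamma-h)$. This yields $b\ge(h+1)(\gamma-h)$, a contradiction, and (i) is proved.

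If $s=0$, take $P=\emptyset$. Otherwise let $U=T\setminus R$, so that
$$|U|\ge h(h+1)-(h-s)=h^2+s\ge s(s+1).$$
Equality throughout forces $s=h$, $r=0$ and $\gamma=h(h+1)$. The hypothesis then reads $b<h\gamma$, so some $n_t$ is less than $s$. Thus Lemma 2 applies and gives (ii).

Two nodes share at most one check. Each node of $P$ therefore lies on at least $\gamma-r-(s-1)>\gamma/2$ checks unsatisfied by $S$, which gives (iii). ∎

When $\gamma$ is a square, the choice $h=\sqrt\gamma-1$ covers $b<\gamma^{3/2}-\gamma+\sqrt\gamma$. The leading term cannot be improved.

**Lemma 4.** *Let $T$ be a subfield of $F$ of square order $\gamma\ge16$. The parent code has an absorption set $S$ with $b=\gamma^{3/2}$ such that $|P|+|R|\ge\gamma-\sqrt\gamma$ whenever $S\triangle P$ satisfies all rows outside $R$.*

*Proof:* See Appendix B. ∎

## IV. RS-LDPC Codes of Degree Six

### A. Finding the Absorption Sets with $b\le11$

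**Definition 3.** A set $T$ of six slopes is *nondegenerate* if, for any five of them, the cross-ratios
$$\frac{(t_1+t_2)(t_3+t_4)}{(t_1+t_3)(t_2+t_4)}$$
of distinct slopes among those five are not all contained in one proper subfield of $F$.

A cross-ratio is never 0 or 1. Hence every $T$ is nondegenerate when $m$ is prime.

**Lemma 5.** *Let $m\ge5$, let $T$ be nondegenerate, and let a nonempty set $C\subseteq F^2$ satisfy five of the six rows.*

*(i) Either $C$ is a 3-flat, or $|C|$ is even and at least 12. If $m\ge6$ and $|C|=12$, then $C$ is the symmetric difference of two 3-flats that share two nodes.*

*(ii) In the sixth row, $O_t(C)$ is empty, is a 3-flat of $F$, or has at least 12 elements.*

*Proof:* See Appendix C. ∎

**Theorem 6.** *Let $m\ge5$, let $T$ be a nondegenerate set of six slopes, and let $X$ be arbitrary. Every $(a,b)$ absorption set $S$ of $\mathbf H(T,X)$ with $b\le11$ is of one of two kinds.*

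*(i) $b=0$, $6$ or $10$, and $S$ is obtained from a parent codeword by deleting, respectively, no node, one node, or two nodes that share a check.*

*(ii) $b=8$, all unsatisfied checks lie in one block row, and their intercepts form a 3-flat.*

*The codeword in (i) and the set $S$ in (ii) have the form given in Lemma 5(i). In particular, every $(8,8)$ absorption set is a 3-flat, and no $(10,8)$ absorption set exists.*

*Proof:* Apply Theorem 3 with $h=2$ and put $C=S\cup P$. Rows in $R$ have $n_t\ge5$.

If $|R|=2$, then $s=0$ and $a$ is even. Both rows of $R$ then have $n_t\ge6$, contradicting $b\le11$.

If $R=\{t\}$, then $s\le1$ and $O_t(C)$ is nonempty, so $|O_t(C)|\ge8$ by Lemma 5. The case $s=1$ would give $b\ge5+7$. Hence $S=C$, and Lemma 5 gives (ii).

If $R=\emptyset$, then $C$ is a parent codeword and $S$ has the syndrome of at most two nodes. Two nodes without a common check give $b=12$, so (i) holds. ∎

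### B. Multiplicity of the $(8,8)$ Sets

For $t\in T$ let $U_t=\{1/(t+t'):t'\in T,\ t'\ne t\}$. Let $\kappa$ be the number of pairs consisting of a slope $t$ and a four-element subset of $U_t$ with sum zero. Fix any $t^*\in T$, and let $\iota$ be the number of the 15 partitions $U_{t^*}=\{u_0\}\cup\{u_1,u_4\}\cup\{u_2,u_3\}$ for which
$$(u_0+u_1)(u_0+u_4)=(u_0+u_2)(u_0+u_3).\tag{2}$$

**Theorem 7.** *Under the hypotheses of Theorem 6, the $(8,8)$ absorption sets of the parent code form*
$$\nu=90-12\iota-2\kappa$$
*orbits under translations and scalar multiplications, and their number is $\nu(q-1)q^2/8$. Let subspaces $V_1,\dots,V_\nu$ represent the orbits, and let $Y_i$ be the set of first coordinates of $V_i$. Then $\mathbf H(T,X)$ has exactly*
$$\frac q8\sum_{i=1}^{\nu}\bigl|\{(\lambda,x)\in F^*\times F:\ x+\lambda Y_i\subseteq X\}\bigr|\tag{3}$$
*$(8,8)$ absorption sets. In $\kappa$ of the orbits, two checks are connected to the set four times. In all others, the topology with check nodes hidden is the complement of two disjoint 4-cycles.*

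*Proof:* See Appendix D, where the $V_i$ are constructed. ∎

The last topology is the one found by search in [4].

## V. The IEEE 802.3an Code

Besides the RS-LDPC form of its parity-check matrix, we use only the existence of its $(8,8)$ sets [4] and the 21 columns in Table II, which are printed in [4].

**Lemma 8.** *In suitable coordinates, the IEEE 802.3an code has the slopes $0,1,\alpha,\alpha^2,\alpha^3,\alpha^4$, where $\alpha^6=\alpha+1$. They are nondegenerate, with $\iota=0$ and $\kappa=1$.*

*Proof:* See Appendix E. ∎

**Theorem 9.** *For the IEEE 802.3an code:*

*(i) Every absorption set with $b\le11$ has parameters allowed by Table I.*

*(ii) For $a\le11$ and $b\le11$, absorption sets exist exactly for $(a,b)=(8,8)$, $(10,10)$ and $(11,6)$. The $(8,8)$ and $(11,6)$ sets are dominant.*

*(iii) The parent code, of length 4096, has minimum distance 12 and exactly $2{,}838{,}528$ absorption sets of type $(8,8)$.*

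*Proof:* See Appendix F. ∎

**Table I.** Absorption sets of the IEEE 802.3an code with $b\le11$, for all sizes $a$.

| $b$ | Necessary condition on $a$ | Structure |
|---|---|---|
| 0 | even, $a\ge12$ | codeword |
| 6 | odd, $a\ge11$ | parent codeword minus one node |
| 8 | $a=8$, or even and $a\ge12$ | unsatisfied checks in one block row |
| 10 | even, $a\ge10$ | parent codeword minus two nodes of one check |
| 2, 4, or odd | none exist | |

For $a\le10$, the nonexistence statements other than $(10,8)$ were obtained earlier with computer searches [4], [5].

## VI. Conclusion

In characteristic two, the absorption sets of an RS-LDPC code with up to about $\gamma^{3/2}$ unsatisfied checks differ from parent codewords by a few nodes and a few block rows. For nondegenerate codes of degree six with $m\ge5$, this explains the $(8,8)$ sets and restricts the absorption sets of every size. For the IEEE 802.3an code it settles existence for $a,b\le11$. It also shows that the minimum distance 14 conjectured in [5] can hold only through the choice of block columns, since the parent code has distance 12.

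## Appendix A: Proof of Lemma 2

Put $N=|U|$ and $M=s(s-1)$, so that $N\ge M+2s$. We build one error-locator polynomial for all rows of $U$ and show that it factors completely. The last part uses Hasse derivatives, as in the theory of orders of curves [11], and an exponent pattern of Hartmann–Tzeng type [12].

### A. The locator

In this part and the next, regard $p_k$ as the form $\sum_S(y\upsilon+x\tau)^k$ of degree $k$. A slope $t$ corresponds to $(\tau,\upsilon)=(t,1)$. As in Lemma 1, $D=\det(p_{i+j})_{0\le i,j<s}$ is a nonzero form of degree $M$.

The maximal minors of the matrix $(p_{i+j})_{0\le i<s,\,0\le j\le s}$ form a vector in its kernel. Divide them by their greatest common divisor. This gives forms $g_0\ne0,g_1,\dots,g_s$ without a common factor, where $g_i$ is zero or has degree $e+i$, and $0\le e\le M$. Put
$$G(Z)=\sum_{i=0}^s g_iZ^{s-i},\qquad \rho_k=\sum_{i=0}^s g_ip_{k-i}\quad(k\ge s).$$
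By construction, $\rho_k=0$ for $s\le k<2s$.

For $t\in U$, equation (1) gives
$$\rho_k(t)=\sum_{c\in O_t(S)}c^{k-s}G(c;t).$$
Since $n_t\le s$, the equations with $s\le k<2s$ form a Vandermonde system that forces $G(c;t)=0$ for all $c\in O_t(S)$. Thus every $\rho_k$ vanishes on $U$. As $\rho_k$ is a form of degree $e+k$,
$$\rho_k=0\qquad(s\le k<N-e).\tag{4}$$

### B. The leading coefficient is constant

Suppose that $e\ge1$, and let $K=N-e-2s+1$. Then $K\ge M+1-e\ge1$. Define
$$\mathbf A=(p_{i+j})_{0\le i<s,\ 0\le j<s+K}.$$
Let $\mathbf B$ be the $(s+K)\times K$ matrix whose columns list the coefficients of $G,ZG,\dots,Z^{K-1}G$ in increasing powers of $Z$. The entries of $\mathbf{AB}$ are $\rho_s,\dots,\rho_{N-e-1}$, so $\mathbf{AB}=\mathbf 0$ by (4).

Let $\mathbf E=[\,\mathbf 0\mid\mathbf I_K\,]$, and let $\mathbf J$ consist of any $s$ columns of $\mathbf I_{s+K}$. The matrix $\mathbf{EB}$ is triangular with diagonal entries $g_0$. Taking determinants in
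$$\begin{bmatrix}\mathbf A\\ \mathbf E\end{bmatrix}[\,\mathbf J\mid\mathbf B\,]=\begin{bmatrix}\mathbf{AJ}&\mathbf 0\\ \mathbf{EJ}&\mathbf{EB}\end{bmatrix}$$
gives
$$D\det[\,\mathbf J\mid\mathbf B\,]=g_0^K\det(\mathbf{AJ}).\tag{5}$$

As $\mathbf J$ varies, $\det[\,\mathbf J\mid\mathbf B\,]$ runs through the maximal minors of $\mathbf B$. These have no common factor. Indeed, modulo any irreducible form, $G$ remains nonzero and its shifts remain linearly independent.

If some $t\in U$ has $n_t<s$, choose one and put $\ell=\tau+t\upsilon$. The matrix $\mathbf A$ has rank less than $s$ at $t$, so $\ell$ divides every $\det(\mathbf{AJ})$. If there is no such $t$, put $\ell=1$. In both cases (5) shows that $\ell g_0^K$ divides $D$. Since $1\le e\le M$,
$$M\ge\deg\ell+e(M+1-e)+e\bigl(N-s(s+1)\bigr)\ge M+\deg\ell+N-s(s+1).$$
By the hypothesis of the lemma, the right side exceeds $M$. This contradiction shows that $e=0$.

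Now set $\upsilon=1$ and scale so that $g_0=1$. Then $G(Z;\tau)$ is monic in $Z$ and has total degree $s$.

### C. The roots reproduce the power sums

By Lemma 1, at least $N-M\ge2s$ slopes $t\in U$ have $n_t=s$. At each of them,
$$G(Z;t)=\prod_{c\in O_t(S)}(Z+c).$$
Fix one such slope $t_0$ and put $\xi=\tau-t_0$. By Hensel's lemma, $G$ has distinct roots $z_1,\dots,z_s$ in $F[[\xi]]$.

By Newton's identities, $\sum_i z_i^k$ is a polynomial in $\tau$ of degree at most $k$. It agrees with $p_k$ at $2s$ or more slopes, so it equals $p_k$ for $k<s$. Both sequences obey the recurrence (4). Therefore
$$\sum_{i=1}^s z_i^k=p_k\qquad(0\le k<N).\tag{6}$$

### D. The roots are linear

With a new variable $\eta$, expand $z_i(\xi+\eta)=\sum_{j\ge0}z_i^{[j]}(\xi)\eta^j$. We claim that $z_i^{[j]}=0$ for all $i$ and all $2\le j\le s$.

Otherwise, let $\varepsilon$ be the least such $j$ for which some $z_i^{[j]}$ is nonzero. By Lucas' theorem, if $\binom nj$ is odd then so is $\binom n{j'}$, where $j'$ is the largest power of two not exceeding $j$. Hence $\varepsilon$ is a power of two. Writing $w_i=z_i^{[\varepsilon]}$, we have
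$$z_i(\xi+\eta)\equiv z_i+z_i^{[1]}\eta+w_i\eta^\varepsilon\pmod{\eta^{\varepsilon+1}}.$$
Replace $\xi$ by $\xi+\eta$ in (6) and compare the coefficients of $\eta^\varepsilon$:
$$k\sum_i w_iz_i^{k-1}+\binom k\varepsilon\sum_i\bigl(z_i^{[1]}\bigr)^\varepsilon z_i^{k-\varepsilon}=\binom k\varepsilon\sum_{(x,y)\in S}x^\varepsilon(y+\tau x)^{k-\varepsilon}.$$
Here the binomial terms are absent when $k<\varepsilon$. Choose
$$k=1+2j+2\varepsilon l,\qquad 0\le j<\varepsilon/2,\quad 0\le l\le s-\varepsilon/2 .$$
Each such $k$ is odd, and $\binom k\varepsilon$ is even because $k\bmod2\varepsilon<\varepsilon$. Moreover,
$$k\le s(s+1)-1-(s-\varepsilon)(s-\varepsilon+1)<N,$$
so (6) is available. We obtain
$$\sum_i w_i\,z_i^{2j+2\varepsilon l}=0\tag{7}$$
for all these $j$ and $l$.

Fix $i$, and split the other $s-1$ indices into sets $I_1$ and $I_2$ of sizes $\varepsilon/2-1$ and $s-\varepsilon/2$. The polynomial
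$$f(Z)=\prod_{n\in I_1}(Z+z_n)^2\prod_{n\in I_2}(Z+z_n)^{2\varepsilon}$$
involves only exponents that occur in (7). Hence $w_if(z_i)=0$, and since the roots are distinct, $w_i=0$. This holds for every $i$, contradicting the choice of $\varepsilon$. The claim follows.

Evaluating the claim at $\xi=0$ gives $z_i\equiv c_i+x_i\xi\pmod{\xi^{s+1}}$ with $c_i,x_i\in F$. The polynomial $G(c_i+x_i\xi;\,t_0+\xi)$ has degree at most $s$ and is divisible by $\xi^{s+1}$, so it is zero. The $c_i$ are distinct, and therefore $z_i=y_i+\tau x_i$ with $y_i=c_i+t_0x_i$.

Let $P=\{(x_i,y_i):1\le i\le s\}$. For $t\in U$, the set $O_t(S)\triangle O_t(P)$ has at most $2s\le N$ elements. By (1) and (6), its power sums of orders $0,\dots,N-1$ vanish. By Vandermonde's determinant it is empty. ∎

## Appendix B: Proof of Lemma 4

Let $Q=\sqrt\gamma$. The Hermitian curve of PG($2,\gamma$) is a binary sum of lines [13]. Its affine part
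$$\mathcal U=\{(t,c)\in T^2:\ c^Q+c=t^{Q+1}\},$$
which has $Q^3$ points, is therefore a sum of lines of $T^2$.

The nonvertical lines $c=y+tx$ are the syndromes of the nodes $(x,y)\in T^2$. A vertical line is the sum of all nonvertical lines through one of its points and one nonvertical parallel class. Hence $\mathcal U$ is the syndrome of some $S\subseteq T^2$.

A node $(x,y)\in F^2$ lies on an unsatisfied check of slope $t$ only if $(y+tx)^Q+y+tx=t^{Q+1}$. This has at most $Q+1<\gamma/2$ solutions $t$, so $S$ is an absorption set.

Suppose that $S\triangle P$ satisfies all rows outside $R$. If $P=\emptyset$, then $R=T$, since every row contains $Q$ points of $\mathcal U$. Otherwise a node of $P$ lies on at least $\gamma-|R|-|P|+1$ unsatisfied checks. This number is at most $Q+1$, as required. ∎

## Appendix C: Proof of Lemma 5

Call a subset of a binary vector space *quadratically even* if every product of two binary affine functions sums to zero over it. Such sets are Reed–Muller codewords, and the following facts are classical [14]. We include the short argument.

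Let a nonempty quadratically even set have size $n$ and affine dimension $d$. Then $n$ is even, and the affine functions restrict to a self-orthogonal code of dimension $d+1$. Hence
$$n\le2^d\le2^{n/2-1}.$$
This forces $n\ge8$, and for $n=8$ the set is a 3-flat. A 4-flat is quadratically even, so taking complements excludes $d=4$ for $n=10$ and $n=12$. Thus $n\ne10$, and $n=12$ implies $d=5$. In that case the indicator function lies in $\mathrm{RM}(2,5)^\perp=\mathrm{RM}(2,5)$. By Dickson's classification [15, Ch. 15], a quadratic function of weight 12 in five variables is affinely equivalent to $v_1v_2+v_3v_4$. Its support is the symmetric difference of two 3-flats that share two points.

Now form the polynomials $p_k$ of the set $C$. They vanish at five slopes. From $p_0$ and $p_1$ we see that $|C|$ is even and that $\sum x=\sum y=0$, where sums run over $C$. For $\sigma=2^j$ with $1\le j<m$,
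$$p_{\sigma+1}(t)=\begin{pmatrix}1&t^\sigma\end{pmatrix}\mathbf M\begin{pmatrix}1\\t\end{pmatrix},\qquad \mathbf M=\begin{pmatrix}\sum y^{\sigma+1}&\sum xy^\sigma\\ \sum x^\sigma y&\sum x^{\sigma+1}\end{pmatrix}.$$
If $\mathbf M$ had rank one, this expression would have at most two zeros. If it had rank two, $t\mapsto t^\sigma$ would agree with a Möbius map on the five slopes. All their cross-ratios $\lambda$ would then satisfy $\lambda^\sigma=\lambda$, contrary to nondegeneracy. Hence $\mathbf M=\mathbf 0$.

It follows that $p_0$, $p_1$ and all $p_{\sigma+1}$ also vanish at the sixth slope $t$. Every binary affine function on $F$ is an $F$-linear combination of $1$ and the powers $c^{2^i}$. By (1), $O_t(C)$ is therefore quadratically even, which proves (ii).

For (i), consider the all-one vector $\mathbf 1$ and the vectors $\mathbf x_i=(x^{2^i})_{(x,y)\in C}$ and $\mathbf y_i=(y^{2^i})_{(x,y)\in C}$ in $F^{|C|}$, for $0\le i<m$. Raising the identities above to powers of two shows that all their inner products vanish, except possibly
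$$\mathbf x_i\cdot\mathbf y_i=\omega^{2^i},\qquad\omega=\sum xy .$$
If $\omega=0$, then $C$ is quadratically even and (i) follows. If $\omega\ne0$, the vectors $\mathbf x_i,\mathbf y_i$ span a nondegenerate subspace of dimension $2m$. Its orthogonal complement is nondegenerate and contains the isotropic vector $\mathbf 1$, so it has dimension at least two. Thus $|C|\ge2m+2$, which is at least 12, and at least 14 when $m\ge6$. ∎

## Appendix D: Proof of Theorem 7

Let $L_t=\{(x,tx):x\in F\}$, and say that a three-dimensional binary subspace $V$ *meets* $t$ if $V\cap L_t\ne\{0\}$. A coset of $V$ satisfies row $t$ if $V$ meets $t$. Otherwise it has eight unsatisfied checks in that row. By Theorem 6, the $(8,8)$ absorption sets are exactly the cosets of the subspaces that meet precisely five slopes of $T$.

A *pattern* consists of an omitted slope, a central slope $t_1$, and a partition $\{t_2,t_3\},\{t_4,t_5\}$ of the other four. There are $6\cdot5\cdot3=90$ patterns. Given a pattern and a nonzero $v\in L_{t_1}$, write uniquely
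$$v=v_2+v_3=v_4+v_5,\qquad v_i\in L_{t_i}.$$
Then $V=\langle v,v_2,v_4\rangle$ contains five distinct nonzero vectors and so has dimension three. As $v$ varies, $V$ runs through one orbit under $F^*$.

Conversely, let $V$ meet five given slopes, and choose a nonzero vector of $V$ for each. The sum $v$ of the two unchosen nonzero vectors is a chosen vector, and the other four chosen vectors form two pairs with sum $v$. So $V$ arises from a pattern. Since $V$ has seven nonzero vectors, there are three cases.

1. $V$ meets exactly five slopes, each in one nonzero vector. Its orbit arises from one pattern.
2. $V$ meets exactly five slopes, one of them in three nonzero vectors. That slope is central, and the orbit arises from three patterns.
3. $V$ meets all six slopes. Its orbit arises from six patterns.

To count Cases 2 and 3, use the coordinates $(x,\,y+tx)$ for a slope $t$. Then $L_t$ is spanned by $(1,0)$, and the other five lines by the vectors $(u,1)$ with $u\in U_t$.

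In Case 2, let $t$ be the central slope. After scaling, the four vectors of $V\setminus L_t$ are $(u_i,1)$ with distinct $u_i\in U_t$. Four such vectors form a 2-flat exactly when $\sum u_i=0$. Hence Case 2 has $\kappa$ orbits.

In Case 3, let $t=t^*$. Let $v$ be the nonzero vector of $V\cap L_{t^*}$, and let $w$ be the vector of $V$ that lies in none of the six lines. Let $u_0$ label the line of $v+w$. Addition of $v$ and addition of $w$ pair the remaining four vectors in two different ways, which we label $\{u_1,u_2\},\{u_3,u_4\}$ and $\{u_1,u_4\},\{u_2,u_3\}$, respectively. After scaling, $V$ is spanned by $(u_1,1)$, $(u_2,1)$ and $v+w=\lambda(u_0,1)$. The remaining two vectors lie on their lines exactly when
$$(\lambda+1)(u_0+u_3)=u_0+u_1,\qquad(\lambda+1)(u_0+u_4)=u_0+u_2 .$$
This system is solvable exactly when (2) holds. The solution is then unique and differs from 0 and 1. Each partition satisfying (2) allows two choices for the pairing by $v$, so Case 3 has $2\iota$ orbits.

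Case 1 therefore has $90-12\iota-3\kappa$ orbits, and Cases 1 and 2 together have $\nu$. In each case some $L_t$ contains exactly one nonzero vector of $V$, so $\lambda V\ne V$ for $\lambda\ne1$. Every flat in the $i$th orbit thus has exactly eight representations $(x,y)+\lambda V_i$. It lies in $X\times F$ exactly when $x+\lambda Y_i\subseteq X$. This proves (3), and $X=F$ gives the count for the parent code.

In Case 2, the two cosets of $V\cap L_t$ in the set give the two checks that are connected four times. In Case 1, two nodes share no check exactly when their difference is one of the two unchosen vectors. These pairs form two disjoint 4-cycles. ∎

## Appendix E: Proof of Lemma 8

Nodes and checks are numbered from zero, in blocks of 64.

**Table II.** Columns of the IEEE 802.3an matrix, from the appendices of [4].

| Node | Checks | Node | Checks |
|---|---|---|---|
| 0 | 56, 120, 184, 248, 312, 376 | 834 | 42, 85, 157, 249, 302, 373 |
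| 9 | 46, 110, 174, 238, 302, 366 | 892 | 36, 118, 142, 225, 275, 327 |
| 39 | 15, 79, 143, 207, 271, 335 | 1063 | 1, 109, 178, 236, 312, 349 |
| 43 | 10, 74, 138, 202, 266, 330 | 1084 | 2, 120, 174, 243, 301, 377 |
| 109 | 56, 79, 174, 199, 300, 349 | 1189 | 43, 76, 132, 234, 300, 326 |
| 116 | 46, 76, 184, 243, 256, 372 | 1405 | 32, 120, 159, 225, 314, 337 |
| 210 | 42, 65, 160, 248, 286, 335 | 1460 | 2, 79, 184, 238, 307, 365 |
| 591 | 56, 65, 159, 207, 302, 327 | 1676 | 36, 77, 183, 223, 286, 376 |
| 616 | 30, 119, 160, 194, 275, 373 | 1801 | 21, 87, 184, 202, 300, 374 |
| 732 | 30, 118, 157, 223, 312, 335 | 1904 | 0, 119, 184, 249, 314, 379 |
| 740 | 21, 120, 138, 236, 310, 325 | | |

### A. The slopes

Let $t_1,\dots,t_6$ be the slopes in block order. Invertible maps $(x,y)\mapsto(\lambda x+x_0,\ \mu y+\beta x+y_0)$ preserve the form of Definition 2. We may therefore assume that $t_1=0$ and $t_2=1$, that node 0 is $(0,0)$, and that node 109 has $x=1$. Check 56 then shows that node 109 is $(1,0)$, so its intercepts are the slopes themselves. Put $\alpha=t_3$.

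A node with $x=0$ has six equal intercepts. By checks 79 and 174, these are $1$ for node 39 and $\alpha$ for node 9. Denote them by $d$ for node 43. A node on the checks $(t,c)$ and $(t',c')$ has $x=(c+c')/(t+t')$, and nodes of one block column have the same $x$. This gives, in order:

| Nodes | Checks used | Equation | Result |
|---|---|---|---|
| 1460 | 79, 184, 238 | $1/(1+\alpha)=\alpha/(\alpha+t_4)$ | $t_4=\alpha^2$ |
| 591 | 56, 207, 302 | $1/t_4=\alpha/t_5$ | $t_5=\alpha^3$ |
| 1084; 1063 | 120, 174; 312, 349 | $\alpha/(1+\alpha)=t_6/(t_5+t_6)$ | $t_6=\alpha^4$ |
| 740; 732 | 120, 138; 312, 335 | $d/(1+\alpha)=1/(t_5+t_6)$ | $d=\alpha^{-3}$ |
| 1801 | 184, 202, 300 | $d/(\alpha+t_4)=t_5/(\alpha+t_5)$ | $\alpha^6=\alpha+1$ |

Thus $\alpha$ is primitive in GF(64), and
$$1+\alpha=\alpha^6,\quad1+\alpha^2=\alpha^{12},\quad1+\alpha^3=\alpha^{32},\quad1+\alpha^4=\alpha^{24},\quad1+\alpha^{11}=\alpha^{25}.$$

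### B. Nondegeneracy

Any five slopes contain one of the quadruples $(0,\alpha^i,\alpha^{i+1},\alpha^{i+2})$, $(1,\alpha,\alpha^2,\alpha^3)$ and $(0,1,\alpha,\alpha^3)$. Their cross-ratios are $\alpha^{-6}$, $\alpha^{-11}$ and $\alpha^{-20}$. No exponent is divisible by 9 or 21, so none of these elements lies in GF(8) or GF(4).

### C. The numbers $\iota$ and $\kappa$

In the last two columns below, $\sum c_i\alpha^i$ is written as the octal number with binary digits $c_5\cdots c_0$.

| $t$ | $\log_\alpha(t+t')$ for $t'\ne0,t$ | $U_t$ | Sum of $U_t$ |
|---|---|---|---|
| $1$ | 6, 12, 32, 24 | 01, 76, 53, 45, 66 | 07 |
| $\alpha$ | 6, 7, 13, 33 | 41, 76, 37, 64, 63 | 07 |
| $\alpha^2$ | 12, 7, 8, 14 | 61, 53, 37, 56, 32 | 61 |
| $\alpha^3$ | 32, 13, 8, 9 | 71, 45, 64, 56, 27 | 21 |
| $\alpha^4$ | 24, 33, 14, 9 | 75, 66, 63, 32, 27 | 65 |

Take $t^*=0$. Then $U_0=\alpha^{-4}\{1,\alpha,\dots,\alpha^4\}$, and (2) is homogeneous. A solution of (2) would split one row of logarithms into two pairs with equal sums modulo 63. No row splits in this way, so $\iota=0$.

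Four elements of $U_t$ sum to zero exactly when the sum of $U_t$ equals the fifth. The table shows one such case, at $t=\alpha^2$. There is none at $t=0$, since $U_0$ is linearly independent over GF(2). Hence $\kappa=1$. ∎

## Appendix F: Proof of Theorem 9

Since $\iota=0$, Case 3 of Appendix D does not occur, and no 3-flat is a parent codeword. By Lemma 5, every nonzero parent codeword has even weight at least 12. Part (i) now follows from Theorem 6.

For $a,b\le11$, part (i) leaves only $(8,8)$, $(10,10)$ and $(11,6)$. The first exists by [4]. Table II shows that
$$S_0=\{0,210,591,616,732,834,892,1405,1676,1904\},$$
an example from [4], is a $(10,10)$ absorption set. By Theorem 6, $S_0=C\setminus\{v,v'\}$ for a parent codeword $C$ of weight 12. We show that one of the two deleted nodes belongs to the shortened code.

The unsatisfied checks of $S_0$ in the first block row are 0 and 32, and in the last they are 337 and 379. Let $v$ be the deleted node on check 32. It is not on check 337, for then it would be node 1405, which is in $S_0$. So $v$ is on check 379. Write $[j]$ for the intercept of check $j$, in the coordinates of Appendix E.

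- Node 591 is $(\alpha^{-2},0)$, so $[159]=\alpha^{-1}$.
- By checks 120 and 159, node 1405 is $(\alpha^{-7},\alpha^{-7})$. Hence $[32]=\alpha^{56}$ and $[314]=\alpha^{25}$.
- By checks 184 and 314, node 1904 is $(\alpha^{12},\alpha^{13})$. Hence $[379]=\alpha^{45}$.

The first coordinate of $v$ is therefore $(\alpha^{56}+\alpha^{45})/\alpha^4=\alpha^3$.

On the other hand, check 46 shows that node 116 is $(1,\alpha)$, so $[76]=1+\alpha$. By checks 76 and 300, node 1189 has first coordinate
$$\frac{1+\alpha+\alpha^3}{1+\alpha^3}=\alpha^3 .$$
Thus $v$ lies in the block column of node 1189 and is a node of the IEEE 802.3an code.

The unsatisfied checks of $S_0\cup\{v\}=C\setminus\{v'\}$ are the six checks of $v'$, and every other node lies on at most one of them. So this is an $(11,6)$ absorption set. The dominance of the $(8,8)$ and $(11,6)$ sets follows from Table I, which completes (ii).

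The codeword $C$ shows that the parent code has minimum distance exactly 12. Finally, Theorem 7 with $\nu=88$ gives $88\cdot63\cdot512=2{,}838{,}528$ sets, which proves (iii). ∎
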